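\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[breaklinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\amax}{\overline{\alpha}}
\newcommand{\Lmax}{\overline{L}}
\newcommand{\qmax}{\overline{q}}
\newcommand{\cmax}{c_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Pollution Limits in Electricity Markets with Losses:\\ The Critical Residual Supply Index Is Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how tight a pollution limit can be in a nodal electricity auction with resistive losses before the bid ceiling, rather than competition, sets prices. The pivotal supplier test suggests that the limit need only be attainable without any one generator. We prove that the correct margin is a factor of three. Suppose that single-plant generators compete against conventional plants offered at cost, and that more than three times the required abatement is achievable without any one of them. Then, on every network, the carbon price at pure equilibria is bounded independently of the ceiling. For each factor below three, there is a tree on which every generator bids the ceiling in the only equilibrium, pure or mixed. The same constant governs taxes: a growing tax secures one third of the feasible abatement and, in the worst case, no more.
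\end{abstract}

\section{Introduction}\label{sect:intro}

A regulator who wants a power system to pollute less can charge for emissions or limit them. If generators offered energy at cost, either instrument could approach any technically feasible target. But generators bid strategically, and transmission losses give each of them local market power \cite{EJ}. A limit adds to this power, because it creates an inelastic demand for abatement that only the cleaner generators can serve.

Brotcorne, Guillot, Jofr\'e and Vera \cite{BGJV} recently built both instruments into a nodal auction with quadratic losses. In their model, the multiplier of the pollution limit is charged as a carbon price, and bids may not exceed a ceiling. In their computations on small networks, prices jump when the limit starts to bind and a growing tax has diminishing returns. This leads to our question: \emph{how much of the feasible abatement can a regulator demand before the ceiling is the only thing that holds prices down?}

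For energy itself, market monitors use the residual supply index, the ratio of the supply available without one generator to demand. A generator is pivotal when this index is below one. Lin and Bitar \cite{LB} bound equilibrium markups in networks whenever their version of the index exceeds one. Their model has scalar supply functions, no losses or emissions, and an operator that moves simultaneously with the bidders. The manipulation of environmental markets has been studied since Hahn \cite{Hahn}. Limpaitoon, Chen and Oren \cite{LCO} compute oligopoly equilibria under a cap on congested networks. Amundsen and Nese \cite{AN} show that market power can reduce a green certificate market to a system of fixed subsidies, and Downward \cite{Downward} shows that a carbon tax can raise emissions in a two-node Cournot market. Goldner, Immorlica and Lucier \cite{GIL} prove constant-factor welfare guarantees for license auctions without a network, against a benchmark that, like ours, leaves out one firm. We know of no earlier condition that bounds the carbon price on general lossy networks, and of no sharp abatement guarantee for a tax on them.

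We measure abatement against a conventional technology that is available at every node and is offered at cost. The \emph{residual supply index of a limit} is the abatement that remains achievable after the loss of any one generator, divided by the abatement that the limit requires. Our results are as follows.

First, under a tax, the absence of pivotal generators is enough to bound prices. Every pure equilibrium also achieves at least one third of the possible saving in social cost, and hence one third of the feasible abatement as the tax grows (Theorem~\ref{thm:tax}). Second, under a limit whose index exceeds three, the carbon price at every pure equilibrium obeys an explicit bound that does not involve the ceiling (Theorem~\ref{thm:cap}). This is our main result. It holds on every network, with one strategic plant per node and finite capacities allowed for zero-emission plants. Finally, both constants are optimal (Theorem~\ref{thm:sharp}). There are limits with index arbitrarily close to three under which iterated strict dominance drives every bid to the ceiling, although almost two thirds of the generators could be removed.

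Section~\ref{sect:model} describes the market. Section~\ref{sect:local} expresses the gains from undercutting through an auxiliary resistor network, and Section~\ref{sect:bounds} uses that network to prove the bounds. Section~\ref{sect:instances} constructs the worst-case instances, and Section~\ref{sect:conclusion} lists what remains open.

\section{Market model}\label{sect:model}

Let $(\N,\E)$ be a connected graph with at least two nodes, resistances $r_e>0$ and demands $d_n\ge0$. Write $D=\sum_n d_n>0$ and $\Gamma=\sum_e 1/r_e$. Let $K_n$ be the set of edges at $n$, and let $\sgn(n,e)$ equal $1$ at the head of $e$ and $-1$ at its tail. A flow $f$ requires node $n$ to produce
\[
Q_n(f)=d_n+\sum_{e\in K_n}\Big(\frac{r_e}{2}f_e^2-f_e\sgn(n,e)\Big).
\]
A \emph{plant} $i$ is a technology at a node $n(i)$. It has a true cost $c_i>0$, an emission factor $z_i\ge0$ and a capacity $\qmax_i\in(0,\infty]$. We put $\cmax=\max_i c_i$. Given bids $\alpha$, the Independent System Operator (ISO) solves
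\begin{subequations}\label{eq:iso}
\begin{align}
V(\alpha)=\min_{q,f}\quad&\sum_i(\alpha_i+\Lambda z_i)q_i\\
\text{s.t.}\quad&Q_n(f)\le\sum_{i:\,n(i)=n}q_i&&\forall n,\label{eq:balance}\\
&\sum_i z_iq_i\le\Lmax,\label{eq:limit}\\
&0\le q_i\le\qmax_i&&\forall i.\label{eq:capacity}
\end{align}
\end{subequations}
The multipliers of \eqref{eq:balance} and \eqref{eq:limit} are the nodal prices $\lambda_n$ and the carbon price $\zeta$. For each $\alpha$, the ISO selects a primal and dual solution by an arbitrary measurable rule. As in \cite{BGJV}, the agent at node $n$ chooses $\alpha_i\in[c_i,\amax]$ for each of its \emph{strategic} plants and earns
\[
\pi_n=\sum_{i:\,n(i)=n}\big(\lambda_n-(\Lambda+\zeta)z_i-c_i\big)q_i .
\]
A profile is \emph{undercut-proof} if no agent gains by lowering one of its bids. Every pure Nash equilibrium is undercut-proof.

We make one addition to the model of \cite{BGJV}. The market has a \emph{backstop} if every node also has a conventional plant with cost $c_0$, emission factor $z_0>0$ and unlimited capacity, whose bid is fixed at $c_0$. Such a plant earns nothing, and it ensures that no agent is pivotal for energy.

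A \emph{dispatch} is a pair $(q,f)$ satisfying \eqref{eq:balance} and \eqref{eq:capacity}. In a market with a backstop, its \emph{abatement} is $z_0D-\sum_iz_iq_i$. Let $W$ be the largest abatement of any dispatch, and let $W_{-i}$ be the largest with $q_i=0$. Put
\[
W_1=\min_{i\text{ strategic}}W_{-i},\qquad B=z_0D-\Lmax .
\]
Thus $B$ is the required abatement, and $W_1/B$ is the residual supply index of the limit. These maxima are attained by dispatches with
\begin{equation}\label{eq:output}
\sum_iq_i\le D+\tfrac32\Gamma .
\end{equation}
Indeed, truncating each flow to $|f_e|\le1/r_e$ increases no $Q_n(f)$, and production at $n$ can then be reduced to $\max\{Q_n(f),0\}$.

We consider the two instruments separately.
\begin{description}
\item[Tax regime.] Here $\Lambda\ge0$, $\Lmax=\infty$ and $\zeta=0$. Every node has at least one plant, and capacities are unlimited. A backstop is optional.
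\item[Limit regime.] Here $\Lambda=0$, there is a backstop, and $0<B<W$. Each node has at most one strategic plant. This plant has $z_i\ne z_0$, and its capacity is unlimited unless $z_i=0$.
\end{description}
Slater's condition holds in both regimes. Multipliers therefore exist and are bounded uniformly over bounded sets of bids. Every primal solution satisfies the KKT conditions with every dual solution. In particular,
\begin{equation}\label{eq:kkt}
s_i:=\alpha_i+(\Lambda+\zeta)z_i-\lambda_{n(i)}
\quad\text{satisfies}\quad
\begin{cases}s_i\ge0&\text{if }q_i<\qmax_i,\\ s_i\le0&\text{if }q_i>0.\end{cases}
\end{equation}
We call a plant \emph{idle} if $q_i=0$ and \emph{marginal} if $0<q_i<\qmax_i$. By \eqref{eq:kkt}, a plant earns at least $(\alpha_i-c_i)q_i$, with equality if it is idle or marginal. The function $V$ is concave, and every optimal $q$ is a supergradient of it.

\section{Structure of the ISO response}\label{sect:local}

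For $\mu\in\R_+^{\N}$ and an edge $e$ from $n$ to $m$, let $x_e(\mu)=(\mu_m-\mu_n)/(\mu_n+\mu_m)$, with $0/0=0$. Define
\[
R(\mu)=\sum_{e=nm}\frac{\mu_n+\mu_m}{2r_e}\,x_e(\mu)^2,\qquad
\Phi(\mu)=\sum_nd_n\mu_n-R(\mu).
\]
The function $\Phi$ is the network part of the dual objective in \cite{BGJV}. Completing the square on each edge gives, for every flow $f$,
\begin{equation}\label{eq:square}
\sum_n\mu_nQ_n(f)=\Phi(\mu)+\sum_{e=nm}\frac{\mu_n+\mu_m}{2r_e}\big(r_ef_e-x_e(\mu)\big)^2 .
\end{equation}
The next facts are essentially those of \cite[Section 3]{BGJV}.

\begin{proposition}[Prices and flows]\label{prop:basic}
At any solution of \eqref{eq:iso}, all prices are positive, \eqref{eq:balance} is tight, and $r_ef_e=x_e(\lambda)$. Hence the optimal flow is unique, and it determines $\lambda$ up to a positive factor.
\end{proposition}

\begin{proof}
The flow minimizes $\sum_n\lambda_nQ_n(f)$, so $r_ef_e=x_e(\lambda)$ unless both ends of $e$ have price zero. Let $S=\{n:\lambda_n=0\}$. By \eqref{eq:kkt} nothing is produced in $S$, so $S\ne\N$. Suppose that $S\neq\emptyset$. In $\sum_{n\in S}Q_n(f)$, each edge inside $S$ contributes $r_ef_e^2\ge0$, and each edge with one end in $S$ contributes $3/(2r_e)$. The sum is positive, which contradicts \eqref{eq:balance}. So $S=\emptyset$, and the rest follows.
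\end{proof}

Fix a solution $(q,f,\lambda,\zeta)$. Write $Q_n=Q_n(f)$, $x_e=x_e(\lambda)$ and $R=R(\lambda)$, and let $P=\sum_nd_n\lambda_n$ be the consumers' bill. By \eqref{eq:square},
\begin{equation}\label{eq:bill}
\sum_n\lambda_nQ_n=P-R .
\end{equation}
Give each edge $e=nm$ an auxiliary conductance, and define the associated energy:
\[
w_e=\frac{4\lambda_n^2\lambda_m^2}{r_e(\lambda_n+\lambda_m)^3}=\frac{(\lambda_n+\lambda_m)(1-x_e^2)^2}{4r_e},
\qquad
\J(u)=\sum_{e=nm}w_e(u_n-u_m)^2 .
\]
Let $\Delta(\mu)=\sum_n\mu_nQ_n-\Phi(\mu)$. If $\mu_n=\lambda_nk_n$, then \eqref{eq:square} gives
\begin{equation}\label{eq:gap}
\Delta(\mu)=\sum_{e=nm}\frac{w_e(k_n-k_m)^2}{2\overline k_e},
\qquad
\overline k_e=\frac{\lambda_nk_n+\lambda_mk_m}{\lambda_n+\lambda_m}.
\end{equation}
The denominators in \eqref{eq:gap} may be small. The following estimate controls them by working with square roots of prices. Its coefficient $2$ is the source of the constant $3=1+2$.

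\begin{proposition}[Square-root estimate]\label{prop:sqrt}
If $h\in[0,1]^{\N}$ and $\mu_n=\lambda_n(1-h_n)^2$, then $\Delta(\mu)\le2\J(h)+R$.
\end{proposition}

\begin{proof}
Let $k=(1-h)^2$. By the Cauchy--Schwarz inequality,
\[
\big(\sqrt{k_n}+\sqrt{k_m}\big)^2\le(\lambda_nk_n+\lambda_mk_m)\Big(\frac1{\lambda_n}+\frac1{\lambda_m}\Big)=\frac{4\overline k_e}{1-x_e^2}.
\]
The term of $e$ in \eqref{eq:gap} is therefore at most
\[
\frac{2w_e(h_n-h_m)^2}{1-x_e^2}
=2w_e(h_n-h_m)^2+(h_n-h_m)^2(1-x_e^2)\,\frac{\lambda_n+\lambda_m}{2r_e}x_e^2 .
\]
Now use $(h_n-h_m)^2(1-x_e^2)\le1$ and sum over the edges.
\end{proof}

We use the standard properties of Kron reduction \cite{DB}. For nonempty $M\subseteq\N$, each $v\in\R^M$ has a unique extension to $\N$ of least energy. This \emph{harmonic extension} takes values in $[\min v,\max v]$. Its energy has the form
\[
\|v\|^2=\sum_{\{n,m\}\subseteq M}w^M_{nm}(v_n-v_m)^2,\qquad w^M_{nm}\ge0,
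\]
and vanishes only for constant $v$. Reducing to $M$ and then to $M'\subseteq M$ is the same as reducing directly to $M'$.

From now on, $M$ is the set of nodes with a marginal plant. We write $\ip{\cdot}{\cdot}$ for the bilinear form of $\|\cdot\|^2$ and put $g_n=\|\one_n\|^2$, where $\one_n$ is the indicator of $n$. Then
\begin{equation}\label{eq:degree}
\|v\|^2\le\sum_{n\in M}g_nv_n^2\quad\text{for }v\ge0,
\qquad
g_n\le\sum_{e\in K_n}w_e\le\frac{16}{27}\lambda_n\sum_{e\in K_n}\frac1{r_e}.
\end{equation}
The first inequality holds because $\ip{\one_n}{\one_m}\le0$ for $n\ne m$. For the last, note that $w_e=4\lambda_n\sigma_e^2(1-\sigma_e)/r_e$ with $\sigma_e=\lambda_m/(\lambda_n+\lambda_m)$.

In the limit regime, each marginal plant $l$ has a \emph{bid share}
\[
\beta_l=\frac{\alpha_l}{\lambda_{n(l)}}=1-\frac{\zeta z_l}{\lambda_{n(l)}}\in(0,1].
\]
The next proposition is a first-order condition that does not require the ISO response to be differentiable. A superscript $\delta$ denotes the selected solution after the bid of plant $i$ is lowered by $\delta$.

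\begin{proposition}[Unprofitable undercutting]\label{prop:foc}
Let $i$ be a marginal plant at node $n$ with margin $\nu=\alpha_i-c_i>0$. Suppose that $(\nu-\delta)q_i^\delta\le\nu q_i$ for $0<\delta<\nu$. In the limit regime, suppose also that $\zeta>0$ and that the bid shares are not all equal. Then there are $u\in\R^{\N}$ and $y\in\R$ such that
\[
\nu\,\J(u)\le\lambda_n^2q_i,\qquad
u_{n(l)}=\one_{\{l=i\}}+y\beta_l\quad\text{for every marginal plant }l .
\]
In the tax regime, the term $y\beta_l$ is absent.
\end{proposition}

\begin{proof}
Let $\delta\downarrow0$. Since outputs are supergradients of $V$,
\[
V-V^\delta=\int_0^\delta q_i^t\,dt\le q_i\delta+\frac{q_i\delta^2}{2\nu}+O(\delta^3).
\]
Now evaluate the objective with the lowered bid at $q$ and at $q^\delta$, and substitute the definition of $s^\delta$. The terms in $\zeta^\delta$ cancel, since both dispatches emit $\Lmax$ whenever $\zeta^\delta>0$. This gives
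\[
V-q_i\delta-V^\delta=\Delta(\lambda^\delta)+\sum_ls_l^\delta(q_l-q_l^\delta).
\]
By \eqref{eq:kkt}, the term of $l$ is at least $|s_l^\delta|\min\{q_l,\qmax_l-q_l\}\ge0$. Hence
\begin{equation}\label{eq:second}
\Delta(\lambda^\delta)\le\frac{q_i\delta^2}{2\nu}+O(\delta^3),
\end{equation}
and $s_l^\delta=O(\delta^2)$ for each plant $l$ that is marginal in $q$.

Put $k_m=\lambda_m^\delta/\lambda_m$ and $\eta=\zeta^\delta/\zeta-1$. In the tax regime, omit all terms in $\eta$. For marginal $l$ we obtain
\begin{equation}\label{eq:k}
k_{n(l)}=1+\eta(1-\beta_l)-\frac{\delta}{\lambda_n}\one_{\{l=i\}}+O(\delta^2).
\end{equation}
The multipliers are bounded, so \eqref{eq:gap} and \eqref{eq:second} give $\J(k)=O(\delta^2)$. By connectedness, any two entries of $k$ differ by $O(\delta)$. Comparing \eqref{eq:k} for two plants with different bid shares gives $\eta=O(\delta)$. Thus $k=1+O(\delta)$ at every node.

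The vectors $\lambda_n(1+\eta-k)/\delta$ and the numbers $\lambda_n\eta/\delta$ are therefore bounded. Let $(u,y)$ be a limit point. By \eqref{eq:k}, $u$ has the stated values. Since $\overline k_e\to1$, \eqref{eq:gap} and \eqref{eq:second} give $\nu\J(u)\le\lambda_n^2q_i$.
\end{proof}

\section{Bounds on prices and abatement}\label{sect:bounds}

\subsection{Pollution tax}

Let $C=\sum_i(c_i+\Lambda z_i)q_i$ be the social cost of the selected dispatch, and let $C^*$ be the least social cost of any dispatch. Let $\gamma_n$ be the least value of $c_i+\Lambda z_i$ at node $n$, and put
\[
\kappa=\max_n\frac{d_n}{\sum_{e\in K_n}1/(2r_e)} .
\]
The inequality $\kappa<1$ is the competitiveness condition of \cite{BGJV}. It says that each node can be supplied by its neighbours with room to spare.

\begin{theorem}[Guarantees under a tax]\label{thm:tax}
In the tax regime, every undercut-proof profile has the following properties.
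\begin{enumerate}
\item If $\kappa<1$, then $\max_n\lambda_n\le\max_n\gamma_n/(1-\kappa)$.
\item $C-C^*\le2(P-C)$.
\item If there is a backstop and $C_0=(c_0+\Lambda z_0)D$, then $C_0-C\ge\frac13(C_0-C^*)$. For $\Lambda>0$, the abatement is at least
\[
\frac W3-\frac{\cmax(D+\Gamma/2)}{\Lambda}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Here $M=\{n:Q_n>0\}$, and $\lambda_n\ge\gamma_n$ on $M$. Put $\ell_n=1-\gamma_n/\lambda_n$. We first show that
\begin{equation}\label{eq:taxfoc}
\lambda_n\le\gamma_n\ \text{ off }M,\qquad
\ell_n^2g_n\le\pi_n=(\lambda_n-\gamma_n)Q_n\ \text{ on }M .
\end{equation}
Only nodes with $\nu=\lambda_n-\gamma_n>0$ need an argument. Let $i$ attain $\gamma_n$ at such a node. By \eqref{eq:kkt}, $\alpha_i\ge c_i+\nu$, so $i$ is strategic. Lower its bid to $c_i+\nu$ and move all production at $n$ to $i$. The KKT conditions still hold with the same prices. If the bid is lowered by a further $\delta\in(0,\nu)$, then undercut-proofness gives
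\[
(\nu-\delta)q_i^\delta\le\pi_n\le\nu Q_n .
\]
Concavity of $V$ gives $q_i^\delta\ge Q_n$, so $\pi_n=\nu Q_n$.

If $Q_n=0$, then $q_i^\delta=0$ and the original dispatch remains optimal. Hence $\lambda^\delta$ is proportional to $\lambda$. The two vectors agree at a producing node, so they are equal, which contradicts $\lambda_n^\delta\le\lambda_n-\delta$. Thus $n\in M$, and Proposition~\ref{prop:foc} gives $\nu g_n\le\lambda_n^2Q_n$. This proves \eqref{eq:taxfoc}.

\emph{Item 1.} Let $n$ have the highest price, and suppose that $\ell=1-\max_m\gamma_m/\lambda_n$ is positive. By \eqref{eq:taxfoc}, $n\in M$ and $Q_n\ge\ell g_n/\lambda_n$. For $e=nm$ we have $\sigma_e=\lambda_m/(\lambda_n+\lambda_m)\le\frac12$, so $w_e/\lambda_n\ge4\sigma_e^2/(2r_e)$. Also, $g_n$ is at least the sum of $w_e$ over the edges from $n$ to other nodes of $M$. Therefore
\[
d_n=Q_n+\sum_{e\in K_n}\frac{1-4\sigma_e^2}{2r_e}
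\ge\sum_{e=nm\in K_n}\frac{1-4\sigma_e^2+4\ell\sigma_e^2\one_{\{m\in M\}}}{2r_e}.
\]
Each numerator is at least $\ell$. For $m\in M$ this follows from $4\sigma_e^2\le1$. For $m\notin M$ it follows from $4\sigma_e^2\le\lambda_m/\lambda_n\le1-\ell$. Hence $\ell\le\kappa$.

\emph{Item 2.} Let $h$ be the harmonic extension of $1-\sqrt{1-\ell_n}\in[0,\ell_n]$ from $M$, and let $\mu=\lambda(1-h)^2$. Then $\mu\le\gamma$, with equality on $M$. By \eqref{eq:degree} and \eqref{eq:taxfoc}, $\J(h)\le\Pi:=\sum_n\pi_n$. Moreover, $C=\sum_n\lambda_nQ_n-\Pi=\sum_n\mu_nQ_n$. By \eqref{eq:square} and Proposition~\ref{prop:sqrt},
\[
C^*\ge\Phi(\mu)=C-\Delta(\mu)\ge C-2\Pi-R .
\]
Finally, $R\ge0$, and $\Pi+R=P-C$ by \eqref{eq:bill}.

\emph{Item 3.} The backstop gives $P\le C_0$, so the first claim follows from item 2. If $A$ is the abatement, then $C_0-C\le c_0D+\Lambda A$. By \eqref{eq:output}, $C_0-C^*\ge c_0D+\Lambda W-\cmax(D+\frac32\Gamma)$. The second claim follows.
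\end{proof}

Item 1 extends the two-node equilibrium price $c/(1-2rd)$ of \cite{EJ} to an upper bound on every network. It shows that, without a limit, the pivotal supplier test is adequate in this model.

\subsection{Pollution limit}

Under a binding limit, undercutting is less attractive. When a clean plant lowers its bid, the carbon price falls, so its dirtier rivals also become cheaper. This is the role of $y$ in Proposition~\ref{prop:foc}: it replaces $g_n$ by
\[
p_n=\min_{y\in\R}\|\one_n+y\beta\|^2\le g_n ,
\]
which can be zero. The next proposition shows that the effect on all agents together can be offset by giving up a single node.

\begin{proposition}[One node suffices]\label{prop:one}
Let $\beta\in[0,1]^M$ be nonconstant, and let $t_n=1-\sqrt{1-\beta_n}$. There are $j\in M$ and $h\in\R^M$ such that $h_n=t_n$ for $n\ne j$, $0\le h_j\le t_j$, and
\[
\|h\|^2\le\sum_{n\in M}\beta_n^2p_n .
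\]
\end{proposition}

\begin{proof}
We have $p_n=g_n(1-\theta_n)$, where $\theta_n=\ip{\one_n}{\beta}^2/(g_n\|\beta\|^2)$. Let $M_+=\{n:\ip{\one_n}{\beta}>0\}$. This set is nonempty because $\sum_n\beta_n\ip{\one_n}{\beta}=\|\beta\|^2>0$.

Put $v=\sum_{n\in M_+}\ip{\one_n}{\beta}\one_n/g_n$ and $\Theta=\sum_{n\in M_+}\theta_n$. Then $\ip v\beta=\Theta\|\beta\|^2$, while \eqref{eq:degree} gives $\|v\|^2\le\Theta\|\beta\|^2$. By Cauchy--Schwarz, $\Theta\le1$. Choose $j$ to maximize $\beta_n^2g_n$ over $M_+$. Then
\begin{equation}\label{eq:plus}
\sum_{n\in M_+}\beta_n^2p_n\ge\sum_{n\in M_+\setminus\{j\}}\beta_n^2g_n .
\end{equation}
Let $h_j$ be the smaller of $t_j$ and $\sum_{m\ne j}w^M_{jm}t_m/g_j$. We bound the terms of $\|h\|^2=\sum_nh_n\ip{\one_n}{h}$. The term of $j$ is at most zero. For $n\in M_+\setminus\{j\}$, the term is at most $t_n^2g_n\le\beta_n^2g_n$. By \eqref{eq:plus}, it remains to show that the term of each $n\notin M_+$ is at most $\beta_n^2p_n$.

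Let $M'=M$ if $h_j=t_j$, and let $M'=M\setminus\{j\}$ otherwise. In both cases, $h$ is the harmonic extension to $M$ of $t|_{M'}$. Let $S$ be the sum of $w^{M'}_{nm}$ over those $m\in M'$ with $\beta_m<\beta_n$. Since $t$ increases with $\beta$,
\[
\ip{\one_n}{h}=\sum_{m\in M'\setminus\{n\}}w^{M'}_{nm}(t_n-t_m)\le t_nS .
\]
The minimum defining $p_n$ is attained at $y=-\ip{\one_n}{\beta}/\|\beta\|^2\ge0$. Reduction to $M'$ does not increase energy, so
\[
p_n\ge\sum_{m\in M'\setminus\{n\}}w^{M'}_{nm}\big(1+y(\beta_n-\beta_m)\big)^2\ge S .
\]
Thus $h_n\ip{\one_n}{h}\le t_n^2p_n\le\beta_n^2p_n$.
\end{proof}

\begin{theorem}[An index above three bounds prices]\label{thm:cap}
In the limit regime, suppose that $W_1>3B$. Then, for every ceiling $\amax$ and every undercut-proof profile, the least multiplier of the pollution limit satisfies
\[
\zeta\le\zeta^*:=\frac{\cmax(3D+4\Gamma)}{W_1-3B}.
\]
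The corresponding nodal prices, and hence all accepted bids, are at most $c_0+z_0\zeta^*$.
\end{theorem}

\begin{proof}
Let $(q,f)$ be the selected dispatch, and let $(\lambda,\zeta)$ be multipliers with least $\zeta$. The last assertion follows from the first by \eqref{eq:kkt}. We may assume that $\zeta>0$. Emissions then equal $\Lmax>0$, so some emitting plant is marginal. By \eqref{eq:kkt} and \eqref{eq:bill}, $V+\zeta\Lmax\le P-R$. Since $P\le(c_0+\zeta z_0)D$,
\begin{equation}\label{eq:budget}
V+R\le c_0D+\zeta B .
\end{equation}

\emph{Step 1: reduction to a test vector.} It suffices to find a node $j$ and $h\in[0,1]^{\N}$ such that, with $\mu=\lambda(1-h)^2$:
\begin{enumerate}
\item[(a)] $\mu_{n(i)}\ge\zeta z_i$ for every marginal plant;
\item[(b)] $\mu_{n(i)}\le c_i+\zeta z_i$ for every idle or marginal plant, except possibly the strategic plant at $j$;
\item[(c)] $\J(h)\le V+\frac{32}{27}\cmax\Gamma$.
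\end{enumerate}
To see this, take a dispatch $q'$ that satisfies \eqref{eq:output}, abates at least $W_1$, and uses no strategic plant at $j$. By \eqref{eq:square},
\[
\sum_i\mu_{n(i)}(q_i'-q_i)\ge-\Delta(\mu).
\]
Plants with $q_i=\qmax_i$ emit nothing and contribute nonpositive terms, so we may drop them. Applying (a) and (b) to the others gives
\[
\zeta(W_1-B)\le\cmax\big(D+\tfrac32\Gamma\big)+\Delta(\mu).
\]
By Proposition~\ref{prop:sqrt}, (c) and \eqref{eq:budget},
\[
\Delta(\mu)\le2c_0D+2\zeta B+\tfrac{64}{27}\cmax\Gamma .
\]
Since $\frac32+\frac{64}{27}<4$, these two inequalities give $\zeta\le\zeta^*$.

\emph{Step 2: idle plants.} For each idle plant $i$, there are multipliers $(\lambda',\zeta')$ at $\alpha$ with
\begin{equation}\label{eq:idle}
\lambda'_{n(i)}\le c_i+\zeta'z_i .
\end{equation}
This is clear if $\alpha_i=c_i$. Otherwise, the owner earns zero, so the plant must stay idle at every bid in $(c_i,\alpha_i)$. Then $V$ is constant on that interval, and $(q,f)$ is still optimal when $i$ bids $c_i$. Multipliers for that problem satisfy \eqref{eq:idle}, and they also satisfy the KKT conditions at $\alpha$.

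By Proposition~\ref{prop:basic}, any multipliers at $\alpha$ have $\lambda'=\chi\lambda$ for a scalar $\chi$. By \eqref{eq:kkt},
\begin{equation}\label{eq:chi}
\chi=\beta_l+\frac{\zeta'}{\zeta}(1-\beta_l)\qquad\text{for every marginal }l .
\end{equation}

\emph{Step 3: equal bid shares.} Suppose that all bid shares equal $b$. Take any $j$ and the constant vector $h=1-\sqrt{1-b}$. Then (c) holds, and $\mu_{n(l)}=\zeta z_l$ for marginal $l$. For idle $i$, the multipliers in \eqref{eq:idle} have $\zeta'\ge\zeta$, so \eqref{eq:chi} gives
\[
\mu_{n(i)}=(1-b)\lambda_{n(i)}\le\frac{\zeta}{\zeta'}\lambda'_{n(i)}\le c_i+\zeta z_i .
\]
Thus (a) and (b) also hold.

\emph{Step 4: unequal bid shares.} Now \eqref{eq:chi} forces $\zeta'=\zeta$ and $\chi=1$. Since $\mu\le\lambda$, condition (b) is automatic for idle plants by \eqref{eq:idle}, and for backstop plants by \eqref{eq:kkt}. Proposition~\ref{prop:foc} applies to every marginal plant that bids above cost.

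Call $n\in M$ \emph{simple} if it has exactly one marginal plant $i$, and put $\beta_n=\beta_i$. At such a node, the value $h_n=t_n=1-\sqrt{1-\beta_n}$ gives $\mu_n=\zeta z_i$, as (a) and (b) require. We define $h$ on $M$ in two cases and then extend it harmonically.

If every node of $M$ is simple, take $j$ and $h$ from Proposition~\ref{prop:one}. Condition (a) holds at $j$ because $h_j\le t_j$. Proposition~\ref{prop:foc} gives
\begin{equation}\label{eq:capfoc}
(\alpha_i-c_i)p_n\le\lambda_n^2q_i
\end{equation}
at each simple node.

Otherwise, let $j$ be a node with two marginal plants. Their emission factors differ, so their bid shares differ. Consider a marginal plant at $n\ne j$ that bids above cost. In Proposition~\ref{prop:foc}, the two equations at $j$ force $y=0$. It follows that $n$ is simple and that $u|_M=\one_n$. Hence \eqref{eq:capfoc} holds at every simple node if, in this case, we define $p_n=g_n$. Put $h_n=t_n$ at simple nodes and $h_n=0$ at the other nodes of $M$. At those other nodes $\mu_n=\lambda_n$, and, except at $j$, both plants bid at cost. So (a) and (b) hold.

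In both cases $\J(h)\le\sum_{n\text{ simple}}\beta_n^2p_n$, by Proposition~\ref{prop:one} or by \eqref{eq:degree}. From \eqref{eq:capfoc}, $p_n\le g_n$ and $\alpha_i\le\lambda_n$, we get
\[
\beta_n^2p_n=\frac{\alpha_i(\alpha_i-c_i)p_n}{\lambda_n^2}+\frac{\alpha_ic_ip_n}{\lambda_n^2}\le\alpha_iq_i+\cmax\frac{g_n}{\lambda_n}.
\]
Summing and using \eqref{eq:degree} proves (c).
\end{proof}

\section{Worst-case instances}\label{sect:instances}

The instances rest on a simple trade-off. A clean generator at the end of a long line can sell to its local load at the full price, or lower its price and export. We choose the local load just large enough that exporting never pays. The line can then deliver almost twice that load, so the generator withholds almost two thirds of its abatement.

Join $K\ge2$ paths, called \emph{legs}, at a common hub. Each leg has $H\ge3$ edges of resistance one. Its tip has demand $d=1/(2H)$ and a strategic plant with cost $c$, no emissions and unlimited capacity. The hub has demand $K/H$, and the other nodes have none. There is a backstop with $z_0=1$. Note that $\kappa=2/H$, so the competitiveness condition holds with as much room as we like.

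\begin{proposition}[Response of a leg]\label{prop:leg}
There are continuous, strictly decreasing functions $Q,G$ on $[0,1]$, with $Q(1)=G(1)=d$, that have the following properties.
\begin{enumerate}
\item At a solution of \eqref{eq:iso}, put $p=c_0+\Lambda+\zeta$ and $\rho=\alpha_i/p$. If $\rho<1$, plant $i$ sells $Q(\rho)$ and its leg contributes $G(\rho)$ to abatement. If $\rho=1$, both quantities lie in $[0,d]$. If $\rho>1$, both vanish.
\item Any $K'$ strategic plants can achieve abatement $K'G(0)$, where
\[
G(0)>\Big(3-\frac4{H+2}\Big)d .
\]
\item The function $\rho\,Q(\rho)$ is strictly increasing.
\end{enumerate}
\end{proposition}

\begin{proof}
Number the nodes of a leg from $0$ at the tip to $H$ at the hub. Given $x_1\in[0,1]$, define flows $x_k\ge0$ towards the hub and transmitted powers $F_k$ by
\[
F_{k-1}=x_k+\tfrac12x_k^2,\qquad F_k=x_k-\tfrac12x_k^2,\qquad k=1,\dots,H.
\]
All of them increase strictly with $x_1$. Hence $\rho=\prod_k\frac{1-x_k}{1+x_k}$ decreases strictly from $1$ to $0$. Put $Q(\rho)=d+F_0$ and $G(\rho)=d+F_H$. For $x_1>0$,
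\[
\frac1{F_k}-\frac1{F_{k-1}}=\frac1{1-x_k^2/4}\in\Big[1,\,1+\frac{x_k^2}3\Big].
\]
It follows that $F_k<1/k$ and $x_{k+1}<1/k$. At $x_1=1$ we obtain
\[
\frac1{F_H}\le\frac23+H+\frac13\Big(1+\frac{\pi^2}6\Big)<H+2 .
\]
Since $F_H<1/H$, the hub absorbs all deliveries and its backstop still produces. This proves item 2.

For item 1, set the hub price to $p$. On a leg with $\rho<1$, use the flows above and the prices $\lambda_{k-1}=\lambda_k(1-x_k)/(1+x_k)$. On the other legs, use zero flow and price $p$. With the stated outputs, this is a KKT point of the problem with tax $\Lambda+\zeta$ and no limit. The given solution also solves that problem. Uniqueness of flows and \eqref{eq:kkt} now give item 1.

For item 3, let $0<x_1<1$, and let $Z_k$ be the derivative of $\ln(\lambda_H/\lambda_k)$ with respect to $F_k$. Then $Z_H=0$ and, with $x=x_k$,
\[
Z_{k-1}=\frac1{1+x}\Big(\frac2{1-x^2}+(1-x)Z_k\Big).
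\]
We claim that $Z_k>1/(F_k+y_k)$ for $k<H$, where $y_k=1/(2(H-k))$. First,
\[
Z_{H-1}>\frac2{1+x_H}>\frac1{F_{H-1}+1/2}.
\]
Now assume the claim for $k$ and write $y=y_k$, so that $y_{k-1}=y/(1+2y)$. Since $F_k\le x\le F_{k-1}$,
\[
Z_{k-1}>\frac{1+x+2y}{(1+x)(x+y)}\ge\frac{1+2y}{x+y+2xy}=\frac1{x+y_{k-1}}\ge\frac1{F_{k-1}+y_{k-1}} .
\]
The second inequality holds because the cross products differ by $2xy(1+y)$. This proves the claim. As $y_0=d$, we get $-\rho\,Q'(\rho)=1/Z_0<Q(\rho)$.
\end{proof}

\begin{theorem}[Optimality of the constants]\label{thm:sharp}
On this network, the following statements hold for every ceiling $\amax\ge c$.
\begin{enumerate}
\item In the limit regime with $Kd<B<KG(0)$, only the bid $\amax$ survives iterated deletion of strictly dominated bids. All plants bidding $\amax$ is the only Nash equilibrium, pure or mixed, and there every multiplier satisfies $\zeta>\amax-c_0$.
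\item In the tax regime with $c_0+\Lambda\le\amax$, every profile of undominated bids abates at most $Kd$.
\end{enumerate}
Consequently, no condition $W_1>(3-\varepsilon)B$ with $\varepsilon>0$ bounds prices independently of the ceiling, and the fraction $1/3$ in Theorem~\ref{thm:tax} cannot be increased.
\end{theorem}

\begin{proof}
By item 3 of Proposition~\ref{prop:leg}, for fixed $p$ the profit
\begin{equation}\label{eq:profit}
(\alpha-c)\,Q(\alpha/p)=p\Big(1-\frac c\alpha\Big)\frac\alpha p\,Q(\alpha/p)
\end{equation}
is strictly increasing in $\alpha\in[c,p)$. Under a tax, $p$ is fixed. Every bid below $p$ is then strictly dominated, which proves item 2.

For item 1, define $\rho_B\in(0,1)$ by $KG(\rho_B)=B$, and fix $\omega\in(1,1/\rho_B)$. Suppose that all bids are at least $a$, where $c\le a<\amax$. Some leg must abate at least $B/K$, so
\begin{equation}\label{eq:floor}
p\ge a/\rho_B .
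\end{equation}
Let $a'=\min\{\omega a,\amax\}$, so that $a'<p$. Let a plant bidding $\alpha\in[a,a')$ raise its bid to $a'$, and let $p'$ be the new hub price.

We claim that $p'\ge p$. Otherwise $\zeta>0$, so the original abatement is exactly $B$. Every ratio of bid to hub price then rises strictly. No leg abates more and the deviating leg abates strictly less, which violates the limit.

The new profit is therefore at least $(a'-c)Q(a'/p)$. By \eqref{eq:profit}, this exceeds the old profit. Thus $a'$ strictly dominates every bid in $[a,a')$ when the rivals bid at least $a$. Starting from $a=c$, finitely many rounds leave only $\amax$. The same chain of improvements shows that $\amax$ is a best response when the rivals bid $\amax$. At that profile, \eqref{eq:floor} holds with $a=\amax$ and gives $c_0+\zeta>\amax$.

Finally, $W_1\ge(K-1)G(0)$ and $W\ge KG(0)$. Take $H$ and $K$ large and $B$ slightly above $Kd$. Then $W_1/B$ and $W/(Kd)$ both exceed $3-\varepsilon$. Under a tax with $c\le p\le\amax$, all plants bidding $p$ is an equilibrium if ties favour the clean plant. Letting $\Lambda$ and $\amax$ grow proves the last assertion.
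\end{proof}

For instance, take $H=18$, $K=100$ and $B=110d$. The index exceeds $2.5$, and any $40$ generators can meet the limit. Yet all $100$ bid the ceiling, however high it is.

\begin{remark}[Abruptness]
If $c>c_0$ and $0<B\le(K-1)d$, bidding at cost is an equilibrium. Indeed, the other tips can supply $B$ at $p=c$, so a plant that raises its bid becomes idle. The market thus passes from cost to ceiling while $B$ changes by a fraction of about $1/K$. If instead $c<\rho_Bc_0$, the limit in Theorem~\ref{thm:sharp} is slack under truthful bids. A competitive simulation would then predict a carbon price of zero.
\end{remark}

The failure of the pivotal supplier test does not depend on the backstop. The last example lies within the original model of \cite{BGJV}.

\begin{example}
Take a star with unit resistances and $K$ leaves. Each leaf has demand $0.4$ and a plant with $z=0$. The hub has demand $0.4K$ and a plant with $z=1$. All plants are strategic, capacities are too large to bind, $\Lambda=0$ and $\Lmax=0.22K$. The leaves must deliver $0.18$ on average. An active leaf can deliver $0.5$, and an idle one draws less than $0.71$. So the hub plant, or any quarter of the leaf plants, can be removed.

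Let $p$ be the hub price. An active leaf with $\rho=\alpha_i/p$ sells $Q=0.4+x+x^2/2$, where $x=(1-\rho)/(1+\rho)$. Its revenue $p\rho Q$ increases with $\rho$ when $x(1+x)^2>0.2$, and in particular for $\rho\le0.7$. If all leaves bid at least $a$, then some leaf has $x\ge0.2$, so $p\ge1.5a$.

Let a leaf raise its bid to $\min\{1.05a,\amax\}$. If $p$ fell, the hub plant would produce strictly more. Its price would equal its bid plus the new carbon price, so the carbon price would have fallen. The limit would then have been binding, which is a contradiction. The deletion argument therefore applies with $\omega=1.05$, whatever the hub bids. In every equilibrium, all leaves bid $\amax$.
\end{example}

\section{Conclusions and Future Work}\label{sect:conclusion}

In a market with resistive losses, the test that protects the price of energy does not protect the price of carbon. A pollution limit that asks for less than one third of the abatement available without any one generator keeps prices bounded at pure equilibria, on every network. A limit that asks for more can leave the ceiling as the only restraint. A tax avoids this escalation, but in the worst case it too obtains only one third of the feasible abatement.

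Our upper bounds concern undercut-proof profiles. They do not assert that pure equilibria exist, and they do not cover mixed equilibria. Theorem~\ref{thm:cap} also assumes a backstop, one strategic plant per node, and ample capacity for emitting plants. Theorem~\ref{thm:sharp} shows that the critical index is at least three in any larger class of markets. Whether it remains three for mixed equilibria, or for agents that own both clean and dirty plants, is open.

\end{document}
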